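# The Optimal Competitive Ratio for Deviation Returns in Continual Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Deviation regret compares a continual learner's return with the return of a modified behavior, started from each history the learner reaches. We determine what fraction of this deviation return an agent can guarantee in every environment, for rewards in $[0,1]$ and a finite policy set. For every summable discount profile and every $N\ge2$, we give a formula for the optimal asymptotic competitive ratio, in the worst case over sets of $N$ deviations. The lower bound holds in a finite Markov decision process known to the agent. The matching agent needs no knowledge of the environment and no resets. With discount factor $\gamma$ and horizon $H$, the ratio is always below $e$, and it equals $1/(1-\gamma^H)$ when $H(1-\gamma)\ge2$. With $\gamma=1$ and $H\to\infty$, it tends to the root $C\in(1,e)$ of $C(1-\ln C)=1/N$. Hence $1/e$ is the largest fraction attainable for every choice of horizon, discount factor and finite deviation set.

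## Contributions

1. We prove matching lower and upper bounds on the competitive ratio, for every discount profile and every number $N\ge2$ of deviations.

   **Context:** Elelimy et al. (2025) define deviation regret for history processes and study its estimation. They give neither a lower bound nor an agent with a performance guarantee. Our lower bound uses constant-action deviations. Our upper bound allows any $N$ deviations of a finite policy set.

2. We evaluate the ratio for truncated discounting. We also construct explicit environments whose ratios approach $e$, with an additive gap that does not shrink as the undiscounted horizon grows.

   **Context:** Lattimore and Hutter (2011) show that a planner with a rolling horizon can postpone a growing prize forever. Our environments use growing prizes to constrain every agent.

3. We find the exact multiplicative cost of being competitive for two discount factors at once.

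   **Context:** This follows by applying the formula to a mixture of two discount profiles.

## 1 Introduction

"Evaluate over a long enough horizon" is familiar advice in reinforcement learning, and it suggests that the horizon is a technical detail. For deviation regret, the horizon and the discount determine how well an agent can do.

Elelimy et al. (2025) proposed deviation regret for agents that have a single life in an arbitrary environment, extending the hindsight rationality of Morrill et al. (2021). At each history the agent reaches, its return over the next $H$ steps is compared with the return of a systematic modification of its behavior. They study how to estimate the average difference, and they set the goal of making it vanish in every environment. We ask how close to this goal an agent can come.

The difficulty is that evaluation windows overlap. A deviation starts afresh at every step and is credited for every opportunity it could pursue. The agent has one trajectory, and beginning one task may mean abandoning another. We show that this conflict has an exact price, and that ignorance of the environment adds nothing to that price asymptotically.

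The closest earlier criterion is the response regret of Zinkevich (2005). It accounts for the short-term consequences of deviating in a repeated game, and it admits no-regret algorithms. Our ratio equals one for untruncated geometric discounting. That special case is in the spirit of Zinkevich's work, and we claim no priority for it. Policy regret (Arora et al., 2012) and repeated policy regret (Liu et al., 2026) instead replay the comparator from the beginning of the interaction, and they require restrictions on the opponent. Strotz (1955) and Lattimore and Hutter (2011) characterize the discount functions under which a planner keeps to its plans. To our knowledge, no earlier work determines the attainable fraction of the deviation return under a finite horizon or a general discount.

Section 2 defines the ratio, Section 3 determines it, and Section 4 evaluates it. The proofs are in the Appendix.

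## 2 Competing with Deviations in a History Process

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations, and let $h_t$ be the history of the first $t$ action–observation pairs. An *environment* maps a history and an action to a distribution over observations. The reward $R_t\in[0,1]$ is a function of the action and observation at step $t$.

Let $\Pi$ be a finite set of policies, each mapping histories to action distributions. This includes policies that act through a fixed state representation. An agent is given by a *learning rule* $\sigma$, which maps histories to distributions over $\Pi$. A *deviation* is a map $\phi:\Pi\to\Pi$. Given deviations $\phi_1,\dots,\phi_N$, the agent and its $j$-th modification act according to

$$
\lambda(a\mid h)=\sum_\pi\sigma(\pi\mid h)\,\pi(a\mid h),\qquad
\lambda^j(a\mid h)=\sum_\pi\sigma(\pi\mid h)\,\phi_j(\pi)(a\mid h).
$$

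**Definition 1.** A *discount profile* is a sequence $w=(w_0,w_1,\dots)$ of nonnegative numbers with sum one. Let $V(h_{t-1})$ and $V^j(h_{t-1})$ be the expectations of $\sum_k w_kR_{t+k}$ when $\lambda$ and $\lambda^j$, respectively, are followed from $h_{t-1}$. Along the agent's own histories, the *agent return* and the *deviation returns* are

$$
G_T=\frac1T\sum_{t=1}^TV(h_{t-1}),\qquad D_T^j=\frac1T\sum_{t=1}^TV^j(h_{t-1}).
$$

Write $w^{\gamma,H}$ for the profile proportional to $\gamma^k$ for $k<H$ and zero afterwards. We allow $H=\infty$ when $\gamma<1$. For this profile, the deviation regret of Elelimy et al. (2025) is $(D_T^j-G_T)\sum_{k<H}\gamma^k$.

**Definition 2.** An agent is *$C$-competitive* for $w$ if, in every environment and for every $j$,

$$
\limsup_{T\to\infty}\mathbb E\big[D_T^j-C\,G_T\big]\le0 .
$$

Such an agent secures a $1/C$ fraction of each deviation return. The definition has the form of approximate regret (Kakade et al., 2009).

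Our lower bounds all use the same interface, which we call the *$N$-action problem*. The actions are $[N]=\{1,\dots,N\}$, the observations are $\{0,1\}$, and the reward equals the observation. The policies are the $N$ constant-action policies, and $\phi_j$ replaces every policy by "always take action $j$." Every map from histories to action distributions is an agent for this problem.

## 3 The Optimal Ratio

### 3.1 A Formula and a Lower Bound

Consider an agent in the $N$-action problem that switches to action $j$ with probability $u_j$ whenever its previous action was different. It then repeats action $j$ with probability

$$
q_j=1-\sum_{i\ne j}u_i .
$$

Raising $u_j$ helps it start the tasks that need action $j$, but makes it less likely to finish the others. The formula below optimizes this trade-off.

For scalars $u,q\in(0,1]$, define

$$
Z_k(u,q)=\frac{w_k}{u\,q^k}+\sum_{m<k}\frac{w_m}{q^{m+1}},\qquad Z(u,q)=\sup_{k\ge0}Z_k(u,q).
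$$

Let $\mathcal U=\{u\in(0,1]^N:\sum_ju_j\le1\}$, and let $p$ range over strictly positive probability vectors on $[N]$. Set

$$
c(p)=\inf_{u\in\mathcal U}\ \max_j\ p_jZ(u_j,q_j),\qquad C_N(w)=\sup_p c(p). \tag{1}
$$

The formula involves only Markov switching rules, yet it bounds every agent.

**Theorem 1 (Lower bound).** *Let $N\ge2$, let $w$ be any profile, and let $0<C<C_N(w)$. There are $\delta>0$ and an environment for the $N$-action problem in which every agent satisfies*

$$
\liminf_{T\to\infty}\ \max_j\ \mathbb E\big[D_T^j-C\,G_T\big]\ge\delta .
$$

*The environment is a finite communicating Markov decision process (MDP) with deterministic transitions and Bernoulli rewards.*

The environment is fixed before the agent is chosen, so knowing it does not help.

### 3.2 A Matching Agent

Algorithm 1 combines three known tools. Regret matching (Hart and Mas-Colell, 2000) chooses the mixture $p$. A Fixed-Share update (Herbster and Warmuth, 1998) implements the switching rule. A stationary distribution converts weights on deviations into a distribution over policies, as in Blum and Mansour (2007).

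Deviation returns are estimated by importance sampling, following Elelimy et al. (2025), here in per-decision form. The choice of $u$ makes the $p$-weighted importance weight on each reward at most $C$, on every trajectory.

> **Algorithm 1.** *Input:* profile $w$, deviations $\phi_1,\dots,\phi_N$, and $C=C_N(w)$.
>
> Set $X_0=0\in\mathbb R^N$. For blocks $b=1,2,\dots$:
>
> 1. Let $\tilde p$ be the probability vector proportional to the positive part $X_{b-1}^+$, or uniform if that part is zero. Set $\varepsilon_b=b^{-1/4}$ and $p_j=(1-\varepsilon_b)\tilde p_j+\varepsilon_b/N$.
> 2. Choose $u\in\mathcal U$ with $p_jZ(u_j,q_j)\le C$ for all $j$. Set $U=\sum_ju_j$ and $\alpha_1=u/U$.
> 3. For steps $n=1,\dots,b$ of the block, at the current history $h$:
>    - Let $\sigma(\cdot\mid h)$ be a stationary distribution of the chain on $\Pi$ that moves from $\pi$ to $\phi_j(\pi)$ with probability $\alpha_n(j)$.
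>    - Draw $A_n\sim\lambda(\cdot\mid h)$ and observe $R_n$. Put $\ell_n=\lambda(A_n\mid h)$ and $\ell_n^j=\lambda^j(A_n\mid h)$.
>    - Set $\alpha_{n+1}(j)=u_j+(1-U)\,\alpha_n(j)\,\ell_n^j/\ell_n$.
> 4. With $W^j_{t:n}=\prod_{i=t}^n\ell_i^j/\ell_i$, compute $S_b=\sum_{n\le b}R_n$ and $\hat B_b^j=\sum_{n\le b}R_n\sum_{t\le n}w_{n-t}W^j_{t:n}$.
> 5. Set $g_b^j=(1-\varepsilon_b)\hat B_b^j-CS_b$ and $X_b=X_{b-1}+g_b$.

Ties are broken by fixed rules, so $\sigma$ is a function of the history alone.

**Theorem 2 (Upper bound).** *Let $\Pi$ be finite, let $\phi_1,\dots,\phi_N$ be any deviations with $N\ge2$, and suppose $C=C_N(w)<\infty$. In every environment, Algorithm 1 satisfies*

$$
\max_j\big(D_T^j-C\,G_T\big)^+\longrightarrow0
$$

*almost surely and in expectation. The convergence in expectation is uniform over environments.*

Thus $C_N(w)$ is the least ratio that can be guaranteed for every set of $N$ deviations, and it is attained whenever it is finite.

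## 4 Evaluating the Ratio

### 4.1 Geometric Envelopes and Truncated Discounting

With many deviations, the ratio is the least total mass of a geometric sequence lying above $w$:

$$
C_\infty(w)=\inf_{0<\beta<1}\ \sup_{k\ge0}\frac{w_k}{(1-\beta)\beta^k}.
$$

**Theorem 3.** *Let $N\ge2$ and $\theta=1-1/N$.*

**(a)** *For every profile, $\theta\,C_\infty(w)\le C_N(w)\le C_\infty(w)$.*

**(b)** *Let $w=w^{\gamma,H}$ with $0<\gamma\le1$ and $2\le H<\infty$. Then $C_N(w)$ is the minimum of*

$$
f(s)=\frac{\theta\,w_{H-1}}{s(1-s)^{H-1}}+\frac1N\sum_{m=0}^{H-2}\frac{w_m}{(1-s)^{m+1}}
$$

*over $s\in(0,1)$ with $s\ge\theta(1-\gamma)$. This value is less than $e$. If $H(1-\gamma)\ge N/(N-1)$, it equals $1/(1-\gamma^H)$.*

**(c)** *For $\gamma=1$ and $2\le H<\infty$,*

$$
C_N(w^{1,H})=\min_{0<s<1}\frac{(1-s)^{1-H}-1/N}{Hs}.
$$

*As $N\to\infty$ this tends to $(1-1/H)^{1-H}$. As $H\to\infty$ it tends to the unique $C\in(1,e)$ with $C(1-\ln C)=1/N$.*

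For two deviations and $\gamma=1$, the ratio is $(3+2\sqrt2)/4\approx1.46$ at $H=2$, and it tends to about $2.16$ as $H\to\infty$. Part (a) also shows that the ratio is finite exactly when $w$ decays at least exponentially. Under power-law discounting, no agent for the two-action problem guarantees any positive fraction.

### 4.2 Illustrative Examples

**A small example.** Take two actions, $\gamma=1$ and $H=2$. Time is divided into cycles, each with a clock starting at 1. A cycle ends when the agent first takes the same action twice in a row within it. If this happens at clocks $m$ and $m+1$, the agent receives the prize $\min(m,3)$. All other rewards are zero. Dividing by 3 puts the rewards in $[0,1]$.

At clocks $1,2,3,4,\dots$, the two constant policies have average two-step returns $1,\frac32,\frac52,3,\dots$. Over a cycle with prize 1, 2 or 3, these sum to $\frac52$, $5$ or at least $8$, respectively. The agent's own two-step returns count each prize twice, giving $2$, $4$ or $6$. Whatever the agent does, the better deviation earns at least $5/4$ times as much in the long run.

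**Approaching $e$.** The environment in Theorem 1 comes from duality. A suitable prize curve gives explicit environments, with a gap that is uniform in the horizon.

**Theorem 4.** *For every $C\in[1,e)$ there are $N$, $H_0$ and $\delta>0$ with the following property. For each $H\ge H_0$, there is an explicit MDP for the $N$-action problem, with $O(H^2)$ states, in which under the profile $w^{1,H}$ every agent satisfies*

$$
\max_j\mathbb E\big[D_T^j-C\,G_T\big]\ge\delta-\frac{CH}{T}\qquad\text{for all }T\ge1 .
$$

### 4.3 Several Horizons at Once

Algorithm 1 is tuned to one profile. One might hope to serve two profiles by alternating between two agents, at the cost of a constant factor. The true cost can be arbitrarily large.

**Theorem 5.** *Consider the $N$-action problem with $N\ge2$.*

**(a)** *Let $0<\gamma_1<\gamma_2<1$, and let $K_1,K_2\ge1$ be finite. An agent that is $K_i$-competitive for $w^{\gamma_i,\infty}$ for both $i=1,2$ exists if and only if*

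$$
K_1\ge\frac{1-\gamma_1}{1-\gamma_2}.
$$

**(b)** *Suppose one agent is $K_H$-competitive for $w^{1,H}$ for every $H\ge1$, with all $K_H$ finite and $K_1>1$. Then $\liminf_HK_H^{1/H}\ge K_1/(K_1-1)$. For each $K_1>1$, some agent attains equality.*

The bound in (a) does not involve $K_2$. Accepting any finite loss at the long horizon buys nothing at the short one.

## 5 Discussion

We consider three objections to these results.

**A ratio depends on where zero reward is placed.** It does. The upper bound holds after any shift and scaling that puts the rewards in $[0,1]$. The lower bound also applies to additive regret, because $D_T^j-G_T\ge D_T^j-CG_T$ for $C\ge1$.

**The horizon could grow with the lifetime.** Elelimy et al. (2025) suggest increasing $H$ sublinearly. For fixed $\gamma<1$, the optimal ratio tends to one as $H$ grows, by Theorem 3(b). For $\gamma=1$, Theorem 4 shows that the worst-case normalized regret at time $T$ stays bounded away from zero whenever $H\to\infty$ and $H=o(T)$, with a fixed number of actions. The environment in this statement depends on $H$.

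**The obstruction might come from excessive generality.** History processes allow hidden state, non-stationarity and irreversible mistakes. Theorem 1 uses none of these, and Theorem 2 tolerates all of them. The optimal ratio is the same for known finite MDPs as for unknown history processes.

## 6 Conclusion and Future Work

We determined the optimal competitive ratio against $N$ deviations for every discount profile. For truncated discounting, a $1/e$ fraction of the deviation return is always attainable, and no larger universal fraction is. We have not optimized the convergence rate in Theorem 2 or found the exact minimax additive regret. A particular deviation set may also allow a smaller ratio than the worst set of its size, and it would be useful to characterize when it does.

## Appendix

We first identify (1) with the feasibility threshold of a system of linear inequalities. When the system is infeasible, duality gives a hard environment. When it is feasible, a solution bounds the importance weights of Algorithm 1.

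Let $\tau(L)=\sum_kw_k\min(k,L)$. By dominated convergence, $\tau(L)=o(L)$.

**Fact 1.** *For every agent, environment, $s\ge0$ and $L\ge1$,*

$$
\left|\mathbb E\Big[\sum_{t=s+1}^{s+L}\big(V(h_{t-1})-R_t\big)\,\Big|\,h_s\Big]\right|\le\tau(L).
$$

Indeed, the tower rule replaces $V(h_{t-1})$ by $\sum_kw_kR_{t+k}$. Shifting a window of $L$ rewards by $k$ steps changes its sum by at most $\min(k,L)$.

### Schedules and covers

A *schedule* is a nonnegative function $\mu$ on finite words over $[N]$ with $\mu(\emptyset)=1$ and $\sum_j\mu(xj)=\mu(x)$. Write $\mu(j\mid x)=\mu(xj)/\mu(x)$, and write $j^k$ for $k$ copies of the letter $j$. For a positive probability vector $p$ and a nonempty word $y$, define

$$
\nu_\mu(y)=\sum_{(x,j,k):\ y=xj^{k+1}}p_j\,w_k\,\mu(x).
$$

Call $\mu$ a *$(p,C)$-cover* if $\nu_\mu(y)\le C\mu(y)$ for every nonempty $y$.

For $u\in\mathcal U$ and $U=\sum_ju_j$, the *Markov schedule* $\mu_u$ draws its first letter from $u/U$. It then moves from $i$ to $j$ with probability $u_j+(1-U)\mathbf 1\{i=j\}$.

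**Lemma 1.** *For $0<C<\infty$, the following are equivalent:*

1. *$c(p)\le C$.*
2. *Some $u\in\mathcal U$ satisfies $p_jZ(u_j,q_j)\le C$ for all $j$.*
3. *A $(p,C)$-cover exists.*

*For $u$ as in statement 2, $\mu_u$ is a $(p,C)$-cover.*

*Proof.* Fix $k_0$ with $w_{k_0}>0$.

**Statements 1 and 2 are equivalent.** The objective in (1) is a supremum of continuous functions of $u$, so it is lower semicontinuous. Its sublevel set at any finite level $C'$ lies in the compact set $\{u\in\mathcal U:u_j\ge p_jw_{k_0}/C'\text{ for all }j\}$. Hence a finite infimum is attained.

**Statement 2 implies 3.** Write a nonempty word as $y=xj^{k+1}$, where $x$ does not end in $j$ and may be empty. For any positive schedule,

$$
\frac{\nu_\mu(y)}{\mu(y)}=p_j\left[w_k\frac{\mu(x)}{\mu(y)}+\sum_{m<k}w_m\frac{\mu(xj^{k-m})}{\mu(y)}\right]. \tag{2}
$$

For $\mu=\mu_u$ we have $\mu(y)\ge u_jq_j^k\,\mu(x)$, and $\mu(y)=q_j^{m+1}\mu(xj^{k-m})$ for $m<k$. So (2) is at most $p_jZ_k(u_j,q_j)\le C$.

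**Statement 3 implies 2.** Let $\mu$ be a cover. For all $x$ and $j$,

$$
C\mu(xj)\ge C\mu(xj^{k_0+1})\ge p_jw_{k_0}\mu(x).
$$

Thus $\mu$ is positive, and so is

$$
u_j:=\inf\{\mu(j\mid x):x\text{ does not end in }j\}.
$$

The empty word is allowed for every $j$, so $\sum_ju_j\le1$.

After any word ending in $j$, each letter $i\ne j$ has conditional probability at least $u_i$. The letter $j$ therefore has conditional probability at most $q_j$. Substituting in (2) gives

$$
C\ge p_jZ_k\big(\mu(j\mid x),q_j\big)
$$

for every $k$ and every $x$ not ending in $j$. Let $\mu(j\mid x)$ approach $u_j$, and take the supremum over $k$. ∎

Summing the cover inequalities over words of length $n$ gives $\sum_{k<n}w_k\le C$. In particular, $C_N(w)\ge1$.

### Proof of Theorem 1

**Finding the rewards.** Choose $p$ with $c(p)>C$. By Lemma 1, no $(p,C)$-cover exists. The schedules form a compact set in the product topology, and each cover inequality defines a closed subset. Hence, for some $n$, no schedule satisfies all the inequalities with $|y|\le n$.

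The restrictions of schedules to words of length at most $n$ form a polytope. On it, the continuous function $\max_{1\le|y|\le n}(\nu_\mu(y)-C\mu(y))$ has a minimum $\delta_0>0$. Each term is linear in $\mu$. By the minimax theorem, there is a probability vector $r$ on the nonempty words of length at most $n$ such that

$$
\sum_yr(y)\nu_\mu(y)-C\sum_yr(y)\mu(y)\ge\delta_0\quad\text{for every schedule }\mu. \tag{3}
$$

**The environment.** The states are the words of length less than $n$, and the initial state is $\emptyset$. Action $a$ in state $x$ gives a Bernoulli reward with mean $r(xa)$. The next state is $xa$, or $\emptyset$ if $|xa|=n$. This MDP is finite and communicating, and it runs in cycles of $n$ steps.

**The gap.** Fix any agent and any cycle. Let $\mu(y)$ be the probability that the actions in this cycle begin with $y$. This is the restriction of a schedule, and the expected reward in the cycle is $\sum_yr(y)\mu(y)$.

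Rewards are nonnegative, so at every history with state $x$,

$$
V^j\ge\sum_{k:\ |x|+k+1\le n}w_k\,r(xj^{k+1}).
$$

The expected sum of $\sum_jp_jV^j$ over the cycle is therefore at least $\sum_yr(y)\nu_\mu(y)$. Apply (3) to each complete cycle, bound the reward in the last incomplete cycle by $n$, and use Fact 1:

$$
\sum_jp_j\,\mathbb E[D_T^j-CG_T]\ge\frac{\lfloor T/n\rfloor\delta_0-Cn-C\tau(T)}{T}.
$$

The right side tends to $\delta=\delta_0/n$. ∎

### Proof of Theorem 2

Step 2 of Algorithm 1 is possible by Lemma 1. Stationarity in step 3 gives

$$
\lambda(\cdot\mid h)=\sum_j\alpha_n(j)\,\lambda^j(\cdot\mid h). \tag{4}
$$

It follows inductively that each $\alpha_n$ is a probability vector with $\alpha_n(j)\ge u_j>0$. Any action possible under $\lambda^j$ is therefore possible under $\lambda$. After an action of probability zero under $\lambda$, define the learning rule arbitrarily. Neither the agent nor its deviations reach such a history.

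**The importance weights in one block.** Use time indices local to block $b$. Let $\mu=\mu_u$, and put

$$
\Lambda(y)=\prod_{i\le|y|}\ell_i^{y_i},\qquad M_n=\sum_{|y|=n}\mu(y)\Lambda(y),\qquad M_0=1 .
$$

We claim that

$$
\alpha_n(j)=\frac1{M_{n-1}}\sum_{|x|=n-1}\mu(xj)\Lambda(x),\qquad \ell_n=\frac{M_n}{M_{n-1}}.
$$

The first identity holds at $n=1$, and at any $n$ it implies the second by (4). Together they show that $\alpha_n(j)\ell_n^j/\ell_n$ is the share of $M_n$ contributed by words ending in $j$. Applying the transition probabilities of $\mu_u$ gives the first identity at $n+1$, which proves the claim.

The product of the $\ell_i$ telescopes, so

$$
W^j_{t:n}=\frac{M_{t-1}}{M_n}\prod_{i=t}^n\ell_i^j=\frac1{M_n}\sum_{|x|=t-1}\mu(x)\,\Lambda(xj^{\,n-t+1}).
$$

Since $\mu$ is a $(p,C)$-cover,

$$
\sum_jp_j\sum_{t\le n}w_{n-t}W^j_{t:n}=\frac1{M_n}\sum_{|y|=n}\nu_\mu(y)\Lambda(y)\le C .
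$$

Multiplying by $R_n$ and summing over $n$ gives, on every trajectory,

$$
\sum_jp_j\hat B_b^j\le CS_b. \tag{5}
$$

**Regret matching across blocks.** By (5), $\langle\tilde p,g_b\rangle\le0$, and hence $\langle X_{b-1}^+,g_b\rangle\le0$. Also by (5), $0\le\hat B_b^j\le CNb/\varepsilon_b$, so $|g_b^j|\le CNb^{5/4}$. Therefore

$$
\|X_b^+\|_2^2\le\|X_{b-1}^++g_b\|_2^2\le\|X_{b-1}^+\|_2^2+C^2N^3b^{5/2}.
$$

After $B$ blocks, $\max_jX_B^j\le CN^{3/2}B^{7/4}$.

**From estimates to returns.** Let $\mathbb E_b$ denote expectation given the history before block $b$. By change of measure, $\mathbb E[W^j_{t:n}R_n\mid h_{t-1}]$ is the expected reward at step $n$ when $\lambda^j$ is followed from $h_{t-1}$. Stopping the returns at the end of the block loses total weight

$$
\sum_{t=1}^b\sum_{k>b-t}w_k=\tau(b).
$$

Thus $\mathbb E_b\hat B_b^j\ge\mathbb E_b\sum_{t\le b}V^j(h_{t-1})-\tau(b)$. Define

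$$
Y_b^j=\sum_{t\le b}\big(V^j(h_{t-1})-CV(h_{t-1})\big)-g_b^j .
$$

The last inequality and Fact 1 give $\mathbb E_bY_b^j\le b^{3/4}+(1+C)\tau(b)$. We also have $|Y_b^j|\le2CNb^{5/4}$.

The martingale $Q_B^j=\sum_{b\le B}(Y_b^j-\mathbb E_bY_b^j)$ therefore satisfies $\mathbb E|Q_B^j|\le2CNB^{7/4}$. Since $\sum_bb^{5/2}/b^4<\infty$, the martingale convergence theorem and Kronecker's lemma give $Q_B^j/B^2\to0$ almost surely.

**Combining the bounds.** Suppose exactly $B$ blocks are complete at time $T$. Then $T\ge B^2/2$, and at most $B$ further steps have elapsed. Hence

$$
T\,(D_T^j-CG_T)\le CN^{3/2}B^{7/4}+|Q_B^j|+\sum_{b\le B}\big(b^{3/4}+(1+C)\tau(b)\big)+B .
$$

The right side is $o(B^2)$ almost surely. Its expectation is bounded by an $o(B^2)$ quantity that does not depend on the environment. Dividing by $T$ and taking the maximum over the finitely many $j$ completes the proof. ∎

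### Proof of Theorem 3

Direct subtraction gives

$$
Z_{k+1}(u,q)-Z_k(u,q)=\frac{w_{k+1}-(q-u)w_k}{u\,q^{k+1}}. \tag{6}
$$

For the lower bounds, take $p$ uniform. Given $u\in\mathcal U$, choose $j$ with the smallest $u_j$, and put $s=1-q_j\in(0,1)$. Then $u_j\le s/(N-1)$. Since $Z$ is nonincreasing in its first argument,

$$
C_N(w)\ge\inf_{0<s<1}\frac1N\,Z\Big(\frac s{N-1},1-s\Big). \tag{7}
$$

**Part (a).** Keeping only the first term of each $Z_k$ in (7) gives $C_N\ge\theta C_\infty$.

Conversely, suppose $w_k\le K(1-\beta)\beta^k$ for all $k$. Given $p$, set $u=(1-\beta)p$, so that $q_j-u_j=\beta$. For the profile $(1-\beta)\beta^k$, identity (6) shows that $Z_k(u_j,q_j)=Z_0(u_j,q_j)=1/p_j$ for all $k$. Each $Z_k$ is linear in the profile with nonnegative coefficients. So $p_jZ(u_j,q_j)\le K$ for the profile $w$, and $C_N(w)\le K$.

**Part (b), lower bound.** Put $s_0=\theta(1-\gamma)$, and note that

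$$
f(s)=\frac1NZ_{H-1}\Big(\frac s{N-1},1-s\Big).
$$

When $\gamma<1$, the choice $s=s_0$ makes $q-u=\gamma$. Then (6) gives

$$
f(s_0)=\frac{w_0}{1-\gamma}=\frac1{1-\gamma^H}.
$$

For $s\ge s_0$, the expression in (7) is at least $f(s)$. For $s<s_0$, its $k=0$ term is $\theta w_0/s>f(s_0)$. This proves the lower bound.

**Part (b), upper bound.** We must show that no mixture $p$ is worse than the uniform one. Let $s^*$ minimize $f$ over the stated range. It exists because $f$ diverges at $0$ and $1$. If $s^*=s_0$, then $\gamma<1$, and part (a) with $\beta=\gamma$ gives $C_N\le f(s_0)$.

Suppose $s^*>s_0$. Since $f$ is strictly increasing on $[1/H,1)$, we have $s^*\le1/H$. Set $U=s^*/\theta\le2/H$ and $\beta=1-U\in[0,\gamma)$.

For $0<v\le U$, identity (6) shows that $Z_k(v,\beta+v)$ increases up to $k=H-1$ and does not increase afterwards. Summing (6), we obtain $Z(v,\beta+v)=1/\zeta(v)$, where

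$$
\zeta(v)=\frac v{a(v)},\qquad a(v)=w_0+(\gamma-\beta)\sum_{m=1}^{H-1}\frac{w_{m-1}}{(\beta+v)^m}.
$$

The function $\zeta$ is strictly increasing and extends continuously with $\zeta(0)=0$.

It is also convex on $[0,U]$. To see this, write

$$
\zeta''=\frac{-2a'-va''}{a^2}+\frac{2v(a')^2}{a^3}.
$$

The $m$-th term of $-2a'-va''$ is a positive multiple of $2(\beta+v)-(m+1)v$. This is nonnegative because $v/(\beta+v)\le U\le2/H$ and $m+1\le H$.

Let $C=f(s^*)=1/(N\zeta(U/N))$. By convexity, $\zeta(U)\ge N\zeta(U/N)=1/C$. For any $p$ we can therefore set $u_j=\zeta^{-1}(p_j/C)\in(0,U]$. Concavity of $\zeta^{-1}$ gives

$$
\sum_ju_j\le N\zeta^{-1}\Big(\frac1{NC}\Big)=U .
$$

Increase $u_1$ until the sum equals $U$. Then $q_j=\beta+u_j$ and $p_jZ(u_j,q_j)=p_j/\zeta(u_j)\le C$ for every $j$. Hence $C_N\le f(s^*)$.

**Part (b), consequences.** If $H(1-\gamma)\ge N/(N-1)$, then $s_0\ge1/H$, so $s^*=s_0$.

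For the bound $C_N<e$, use part (a). If $\gamma\le1-1/H$, the choice $\beta=\gamma$ gives $C_N\le1/(1-\gamma^H)\le e/(e-1)$. Otherwise choose $\beta=1-1/H$. The supremum defining $C_\infty$ is then attained at $k=H-1$, and $w_{H-1}\le1/H$. So $C_N\le(1-1/H)^{1-H}<e$.

**Part (c).** Summing the geometric series in $f$ gives the stated formula. The limit in $N$ follows from (a), because $(1-\beta)\beta^{H-1}$ is largest at $\beta=1-1/H$.

For the limit in $H$, put $x=Hs$. The minimizer satisfies $x\le1$. It also satisfies $x\ge1/(2e)$, since $f\ge1/(2x)$ and the minimum is below $e$. On $[1/(2e),1]$, the function $f(x/H)$ converges uniformly to $(e^x-1/N)/x$. The limit function is minimized at the point of this interval where $e^x(1-x)=1/N$, and its value there is $C=e^x$. ∎

### Proof of Theorem 4

Escalating offers are a standard device in lower bounds for preemptive scheduling (Woeginger, 1994). Our prize curve comes from the classical $1/e$ threshold for oscillation in delay differential equations (Győri and Ladas, 1991). We verify what we need directly.

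**The prize curve.** For $0<\omega<\pi/2$, let

$$
z=\omega\cot\omega+\mathrm i\omega,\qquad \kappa=e^{\omega\cot\omega}\,\frac{\sin\omega}{\omega}.
$$

Then $e^z=\kappa z$, and $\kappa\to e$ as $\omega\to0$. The function $F(x)=\operatorname{Im}e^{zx}=e^{x\omega\cot\omega}\sin(\omega x)$ satisfies

$$
\kappa F'(x)=F(x+1),\qquad \kappa^2F''(x)=F(x+2).
$$

Put $x_0=\pi/\omega-2>0$. Then $F'$ increases on $[0,x_0]$, starting from $F'(0)=\omega$, and it decreases on $[x_0,x_0+1]$. Define

$$
\psi(x)=\frac{F'(\min(x,x_0))}{F'(x_0)} .
$$

This function is nondecreasing on $[0,\infty)$, takes values in $(0,1]$, and satisfies

$$
\int_0^{x+1}\psi\ \ge\ \kappa\,\psi(x)\qquad(x\ge0). \tag{8}
$$

For $x\le x_0$, this holds because the integral is at least $F(x+1)/F'(x_0)=\kappa\psi(x)$. Beyond $x_0$, the left side increases and the right side is constant.

**The environment.** Fix $C'\in(C,e)$. For a parameter $\varepsilon>0$, put $d=\lceil\varepsilon H\rceil$ and $K=H-d-1$. Choose $\omega$ and $\varepsilon$ small, and $N\ge2$ and $H_0$ large, so that for all $H\ge H_0$,

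$$
K\ge H/2\qquad\text{and}\qquad\theta\kappa K/H\ge C',\quad\text{where }\theta=1-1/N.
$$

Each cycle begins with an *open phase*, which has zero rewards and a clock starting at 1. The phase ends once it contains $K+1$ consecutive equal actions. If that run began at clock $m$, the next $d$ steps give Bernoulli rewards with mean $\psi(m/K)$, regardless of the actions. Then a new cycle begins.

In the open phase, the state records the current run's action, length and starting clock. The starting clock can be capped at $\lceil x_0K\rceil$, since $\psi$ is constant beyond $x_0$. During the payout, the state records the prize and the remaining time. This gives $O(H^2)$ states, with a constant depending only on $C$.

**The gap.** Let $\bar V$ and $\bar D_T$ be the averages of $V^j$ and $D_T^j$ over $j$. At an open step with clock $n$, at least $N-1$ constant policies start a new run. Each collects its whole payout within $K+1+d=H$ steps. Thus

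$$
\bar V\ge\frac{\theta d}{H}\,\psi(n/K).
$$

An open phase whose final run began at clock $m$ lasts $m+K$ steps. By monotonicity and (8), the sum of $\bar V$ over this phase is at least

$$
\frac{\theta d}H\sum_{n=1}^{m+K}\psi(n/K)\ge\frac{\theta dK}{H}\int_0^{m/K+1}\psi\ \ge\ C'\,d\,\psi(m/K).
$$

The right side is $C'$ times the mean payout that follows. Let $\bar r_T$ be the average of the reward means in the first $T$ steps. Every payout comes after its open phase, so $\bar D_T\ge C'\bar r_T$ on every trajectory.

Since $d\le K$, at least half of the first $T$ steps are open. This gives $\bar D_T\ge\varepsilon\psi(0)/4$. Consequently,

$$
\bar D_T-C\bar r_T\ge\Big(1-\frac C{C'}\Big)\frac{\varepsilon\psi(0)}4=:\delta .
$$

By Fact 1, $\mathbb E\,G_T\le\mathbb E\,\bar r_T+H/T$, and the theorem follows. ∎

### Proof of Theorem 5

Deviation returns are linear in the profile. By Fact 1, $\mathbb E\,G_T$ is the same for any two profiles up to $o(1)$. This gives two rules.

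- *Domination.* If $w'\le Kw$ coordinatewise, a $1$-competitive agent for $w$ is $K$-competitive for $w'$.
- *Mixing.* An agent with ratio $K$ for $w$ and $K'$ for $w'$ has ratio $(1-\eta)K+\eta K'$ for $(1-\eta)w+\eta w'$.

By Theorems 2 and 3(a), every profile $w^{\beta,\infty}$ with $0<\beta<1$ has a $1$-competitive agent.

**Part (a).** Sufficiency follows from domination, since $w^{\gamma_1,\infty}\le\frac{1-\gamma_1}{1-\gamma_2}\,w^{\gamma_2,\infty}$.

For necessity, let $w=(1-\eta)w^{\gamma_1,\infty}+\eta w^{\gamma_2,\infty}$ with $0<\eta<1$, and choose $p$ with $p_1=1-\eta$. If $Z(u_2,q_2)$ is finite, then $q_2\ge\gamma_2$. Hence $u_1\le1-q_2\le1-\gamma_2$. Now use $Z(u_1,q_1)\ge w_0/u_1$, together with mixing and Theorem 1:

$$
(1-\eta)K_1+\eta K_2\ge C_N(w)\ge(1-\eta)^2\,\frac{1-\gamma_1}{1-\gamma_2}.
$$

Let $\eta\to0$.

**Part (b).** Fix $\varepsilon\in(0,1)$ and $H\ge2$. Theorem 1 gives $K_H\ge1$, so $\eta:=\varepsilon/K_H\le\varepsilon$. Let $w=(1-\eta)w^{1,1}+\eta w^{1,H}$. By mixing and Theorem 1, $C_N(w)\le C:=K_1+\varepsilon$.

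Apply Lemma 1 with $p_1=1-\varepsilon$ and $p_j=\varepsilon/(N-1)$ for $j\ge2$. The constraint for $j=1$ and $k=0$ gives $u_1\ge(1-\varepsilon)^2/C$. The constraint for $j=2$ and $k=H-1$ gives $p_2\eta/H\le Cq_2^{H-1}$. Since $q_2\le1-u_1$,

$$
K_H\ge\frac{\varepsilon^2}{NCH}\Big(1-\frac{(1-\varepsilon)^2}{K_1+\varepsilon}\Big)^{1-H}.
$$

Take $H$-th roots, let $H\to\infty$, and then let $\varepsilon\to0$.

For equality, use a $1$-competitive agent for $w^{\beta,\infty}$ with $\beta=1-1/K_1$. By domination, it has ratio $K_H=K_1\beta^{1-H}/H$ for every $H\ge1$. ∎

## References

R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.

A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 2007.

E. Elelimy, D. Szepesvari, M. White, and M. Bowling. Rethinking the foundations for continual reinforcement learning. *Reinforcement Learning Journal*, 2025. arXiv:2504.08161.

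I. Győri and G. Ladas. *Oscillation Theory of Delay Differential Equations: With Applications*. Oxford University Press, 1991.

S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

S. M. Kakade, A. T. Kalai, and K. Ligett. Playing games with approximation algorithms. *SIAM Journal on Computing*, 2009.

T. Lattimore and M. Hutter. Time consistent discounting. *ALT*, 2011. arXiv:1107.5528.

M. Liu, A. Ozdaglar, T. Yu, and K. Zhang. Regret minimization with adaptive opponents in repeated games. *COLT*, 2026. arXiv:2606.06486.

D. Morrill, R. D'Orazio, R. Sarfati, M. Lanctot, J. R. Wright, A. Greenwald, and M. Bowling. Hindsight and sequential rationality of correlated play. *AAAI*, 2021.

R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies*, 1955.

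G. J. Woeginger. On-line scheduling of jobs with fixed start and end times. *Theoretical Computer Science*, 1994.

M. Zinkevich. Response regret. *AAAI Fall Symposium on Coevolutionary and Coadaptive Systems*, 2005.
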